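\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\sE}{\mathsf E}

\title{The finite-size exponent of the zero-field Sherrington-Kirkpatrick model is $4/5$ for $0<T<T_c$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exponent $\alpha$ with which the mean free energy of the Sherrington-Kirkpatrick model approaches its limit, for Gaussian couplings, zero field and any fixed positive temperature below the critical one.
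The values $2/3$ and $3/4$ have been proposed for the full model, while $4/5$ was obtained by keeping only the longitudinal fluctuations.
Using Lopatto's theorem that the support of the Parisi measure is an interval, we prove matching upper and lower bounds for the full model: $f_N-f_\infty=N^{-4/5+o(1)}$.
\end{abstract}

\section{Introduction}

How fast the Sherrington-Kirkpatrick (SK) model reaches its thermodynamic limit in the glassy phase is an old question. With independent standard Gaussian couplings, let
\[
f_N=-\frac1{\beta N}\,\E\log\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j\Big).
\]
The limit $f_\infty$ is given by the Parisi formula \cite{Guerra,Talagrand}, and one writes $f_N-f_\infty\sim N^{-\alpha}$. Simulations and replica arguments long favored $\alpha=2/3$ \cite{Billoire,ABMM}. Parisi, Sarra and Talamanca \cite{PST} found $4/5$ in a theory from which the transverse fluctuations are removed, and did not claim this value for the model itself. Franz, Parisi and Ricci-Tersenghi \cite{FPR} recently argued for $3/4$. On the rigorous side, Aronow and Lopatto \cite{AL} proved $cN^{-11/12}\le f_N-f_\infty\le CN^{-2/3}$.

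We show that the longitudinal value is exact.

\begin{theorem}\label{main}
For every finite $\beta>1$, every $\eta>0$ and all $N\ge N_0(\beta,\eta)$,
\[
N^{-4/5-\eta}\le f_N-f_\infty\le N^{-4/5+\eta}.
\]
\end{theorem}

The proof adds spins one at a time, as in \cite{ASS}, in a weak hierarchical field of the kind used in \cite{Guerra,Mourrat}. It relies on the support theorem of \cite{Lop1}. Two ideas come from \cite{AL}: gauge symmetry makes the Brascamp-Lieb inequality available, and an overlap can be squeezed between its averages on neighboring intervals.

In Sec.~\ref{s:fluct} we define longitudinal and transverse fluctuations at finite size. Sec.~\ref{s:scaling} explains the exponent, and Sec.~\ref{s:reg} states the bounds on the fluctuations. In Sec.~\ref{s:cavity} we show that the terms of second and third order in the cavity expansion nearly cancel. The two halves of Theorem~\ref{main} follow in Secs.~\ref{s:upper} and~\ref{s:lower}. The appendices contain the remaining derivations.

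\section{Longitudinal and transverse fluctuations}\label{s:fluct}

We write $X\lesssim Y$ if $X\le CY$, where $C$ may depend on $\beta$ and on a moment index $k$, and $X\asymp Y$ if also $Y\lesssim X$. We write $X\prec Y$ if $X\le C_\eta N^\eta Y$ for every $\eta>0$. Integrals without limits are over $x\in[0,1]$. The norm $\|\cdot\|_k$ is taken in probability for random variables, and in $x$ for deterministic functions.

\paragraph{Cascades.}
Let $\mathfrak R$ be the continuous Ruelle cascade, whose overlap $x_{12}$ is uniform on $[0,1]$. Consider a centered Gaussian field $X$ of constant variance, indexed by spins and points of the cascade. Its covariance is a nonnegative definite matrix in $(\sigma^1,\sigma^2)$, nondecreasing in $x_{12}$. Its \emph{pressure} is
\[
\mathcal F=\E\log\sum_\sigma\int e^{X}d\mathfrak R-\tfrac12\Var X,
\]
and $\nu$ denotes the averaged Gibbs expectation over replicas. We use three standard facts \cite{BS,Panchenko,CM}.

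First, if the covariance is changed by $\tau\cK$, then for a function $F$ of $l$ replicas
\begin{equation}\label{deriv}
\partial_\tau\mathcal F=-\tfrac12\nu(\cK_{12}),\qquad \partial_\tau\nu(F)=\nu(\cL_\cK F),
\end{equation}
where $\cL_\cK F=F\,\big(\sum_{i<j\le l}\cK_{ij}-l\sum_{i\le l}\cK_{i,l+1}+\tfrac{l(l+1)}2\cK_{l+1,l+2}\big)$.

Second, under $\nu$ the replicas are the leaves of a Bolthausen-Sznitman tree, and replicas $i,j$ split at a node of height $x_{ij}$. For each shape and ordering of the nodes, the heights have density proportional to $\prod_o x_o^{d_o-2}$, where $d_o$ is the number of children of the node $o$.

Third, given the tree, the spins are generated by a diffusion that splits into independent copies at each node. Independent fields acting on different spins give independent diffusions. We need the two cases below.

\paragraph{One spin.}
Let $y\ge0$ be nondecreasing and bounded by a fixed large constant $t_*$, and put $m(t)=|\{x:y(x)\le t\}|$. The covariance $y(x_{12})\sigma_0^1\sigma_0^2$ has pressure $\psi(y)=\Phi(0,0)-t_*/2$, where
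\[
\partial_t\Phi+\tfrac12(\Phi''+m\Phi'^2)=0,\qquad \Phi(t_*,\cdot)=\log2\cosh .
\]
The diffusion is $dY=m\Phi'dt+dB$, $Y_0=0$, and height $x$ corresponds to time $y(x)$. Along it put $\Gamma=\E\Phi'^2$, $S=\E\Phi'''^2$ and $T=\E\Phi''^3\gtrsim1$. Then
\[
\nu(\sigma_0^1\sigma_0^2\mid x_{12}=x)=\Gamma(y(x)),\qquad \Gamma''=S-2mT .
\]
All space derivatives of $\Phi$ are bounded uniformly in $y$. The mean of a polynomial in them is Lipschitz in $t$ and in $y\in L^1$. Its time derivative has the form $P_0+mP_1$, with $P_0,P_1$ means of the same type (see \cite{AC1} and \cite[Lemmas 2.1, 3.1]{Lop2}).

The Parisi formula reads $-\beta f_\infty=\beta^2/4+\cP(\bar y)$, where $\bar y=\beta^2\bar q$ minimizes
\[
\cP(y)=\psi(y)+\frac1{4\beta^2}\int y^2 .
\]
Bars refer to this minimizer. By \cite[Theorem 1.1]{Lop1}, for every $\beta>1$ the support of $d\bar m$ is an interval $[0,\bar t]$ with $\bar t>0$. On the support, $\bar\Gamma(t)=t/\beta^2$ \cite{AC1}. Appendix~\ref{a:parisi} deduces the following.

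\begin{lemma}\label{parisi}
On $[0,\bar t)$ the function $\bar m=\bar S/2\bar T$ has bounded derivatives of all orders, and $\bar m'\asymp1$. Moreover $\bar m(0)=0$, $\bar x:=\bar m(\bar t-)<1$, and $t/\beta^2-\bar\Gamma(t)\gtrsim(t-\bar t)^2$ on $[\bar t,t_*]$.
\end{lemma}

Thus $\bar q'\asymp1$ on $[0,\bar x)$, and $[\bar x,1]$ is the plateau of $\bar q$.

\paragraph{Many spins.}
Let $R=\sigma^1\cdot\sigma^2/n$ be the overlap of $n$ spins. Let $\beta_\epsilon^2=(1-\epsilon)\beta^2$, and let $a$ be increasing and Lipschitz with $a(0)=0$. We call $\mathcal F_n(\epsilon,a)$ the pressure for the covariance $n(\beta_\epsilon^2R^2/2+a(x_{12})R)$, and define
\[
D_n(\epsilon,a)=n\Big(\cP(\bar y)+\frac{\epsilon\beta^2}4\int\bar q^2-\frac12\int a\bar q\Big)-\mathcal F_n(\epsilon,a).
\]
Theorem~\ref{main} concerns $D_N:=D_N(0,0)=\beta N(f_N-f_\infty)$.

With $H$ the SK Hamiltonian at $\beta_\epsilon$, the diffusion $Z_x\in\mathbb R^n$ is given by
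\[
\partial_x\Psi+\frac{a'}2\big(\Tr\nabla^2\Psi+x|\nabla\Psi|^2\big)=0,\qquad \Psi(1,Z)=\log\sum_\sigma e^{H(\sigma)+Z\cdot\sigma},
\]
and $dZ=xM_x\,da+dB_{a(x)}$, $Z_0=0$, where $M_x=\nabla\Psi(x,Z_x)$. At height $1$, $\sigma$ is drawn from the Gibbs measure in the field $Z_1$. Let $\E_x$ condition on the couplings and on the path up to $x$. Then $M_x=\E_x\sigma$ and $M_0=0$. The function $p(x)=\E|M_x|^2/n$ is nondecreasing. For two replicas that split at $x$ we write
\[
\Delta:=R-p(x)=u_x+\rho_x,\qquad u_x=|M_x|^2/n-p(x).
\]
We call $u$ the \emph{longitudinal} fluctuation and $\rho$ the \emph{transverse} one. Note that $\E u_x=0$ and $\E_x\rho_x=0$.

\section{Scaling argument}\label{s:scaling}

This section is only a guide to the proof. Take $a(x)=x/(n\delta^3)$. Then $u$ is at most a white noise of intensity $\delta^3$. Since $|M_x|^2$ is almost monotone, the noise is cut off at the scale $\delta$. Hence $u_x$ is at most of order $\delta$, while $\int u$ is of order $\delta^{3/2}$, and so is $\rho$.

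Now add one spin and expand in $\Delta$. The first order vanishes, and the second cancels by the symmetry between sites. The local cubic vertex $\int u_x^3$ vanishes by marginal stability. What remains is of order $\delta^4$. The field has a second-order effect $(n\delta^3)^{-2}$, and both errors equal $n^{-4/5}$ at $\delta=n^{-1/5}$. So $1/\delta$ plays the role of the cutoff $\Lambda$ of \cite{PST}, whose scaling variable is $\Lambda^5/N$.

\section{Regularized theory}\label{s:reg}

The field has to be stronger near $x=0$ and $x=1$, and weaker on the rest of the plateau. Put
\[
\kappa=\delta^{4/5},\qquad z=(x-\bar x)_+,\qquad \hat z=1-x+\delta^4,
\]
\[
\omega_\delta(x)=\frac{(x+\kappa)^{1/2}}{x+\delta^{9/10}}\quad(x<\bar x),\qquad
\omega_\delta(x)=\frac{\delta^{2/3}}{(z+\delta^{2/3})\,\hat z^{5/3}}\quad(x\ge\bar x).
\]
The primitive $\int_0^x\omega_\delta$ is $O(\delta^{-2})$, and its $L^2$ norm is $O(1)$. Fix a small constant $\delta_0$. We call a system \emph{regular} if $n\le2N$ and
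\[
n^{-1/5}\le\delta\le\delta_0,\qquad 0\le\epsilon\le\delta^2,\qquad a'\asymp\frac{\omega_\delta}{n\delta^3}+\epsilon\,1_{x<\bar x}.
\]
For such a system we set $\hat\epsilon=\epsilon+1/(n\delta^3)$ and
\[
y=\beta_\epsilon^2p+a,\qquad v=y-\bar y,\qquad e=\cP(y)-\cP(\bar y),\qquad \sE=e+\delta^4=K^5\delta^4 .
\]
The last identity defines $K$. We do not know in advance that the excess $e$ is small. The point will be that every error grows more slowly than $K^5$.

\begin{lemma}\label{stab}
We have $0\le e\lesssim1$. Moreover:
\begin{itemize}
\item[(a)] $|v|\lesssim\theta:=\sE^{1/3}(z+K\kappa)^{-2/3}\hat z^{-1/3}$;
\item[(b)] $\sum|y(I)|^5\lesssim\sE+\sum|I|^5$ for disjoint intervals $I\subset[0,\bar x]$;
\item[(c)] $\int_0^{\bar x}v^4\prec\sE$;
\item[(d)] $|\int\phi v|\prec\sE^{1/2}$ whenever $\phi(0)=0$ and $|\phi'|\le\omega_\delta$.
\end{itemize}
\end{lemma}

The next statement measures the fluctuations in terms of
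\[
\Lambda_1^2=K^2\Big(\frac1{n\hat\epsilon}+\delta^{31/10}\Big)\le2K^2\delta^3,\qquad \Lambda_2^2=K^5\delta^5,\qquad\Lambda_3=K^{19/4}\delta^4 .
\]

\begin{proposition}\label{fluct}
For a regular system there is a bounded deterministic function $r$, depending on the exponent hidden in $\prec$, with $\int\mathbb P(|u_x|+|\rho_x|>r(x))\lesssim N^{-100}$ and the following properties. For fixed $k$, deterministic functions $|c|\le1$ and disjoint intervals $I$,
\begin{gather}
\Big\|\int cu\Big\|_k^2+\sum_I\Var\int_Icu+\Big(\int\|\rho_x\|_2\Big)^2+\int x\|\rho_x\|_2^2\prec\Lambda_1^2,\label{P1}\\
\sum_I\Var\int_Icu^2+\Big(\int r\|\rho_x\|_2\Big)^2\prec\Lambda_2^2,\label{P2}\\
\int(r+|v|+\|v\|_1+z)\,r^3+\int(x+K\kappa)\,r\|\rho_x\|_2^2\prec\Lambda_3.\label{P3}
\end{gather}
Inside $[\bar x/4,3\bar x/4]$, $r$ is constant on consecutive cells of length $\asymp\delta$.
\end{proposition}

The proofs are in Appendices~\ref{a:stab} and~\ref{a:fluct}. The event $|u_x|+|\rho_x|>r(x)$ contributes negligibly to all the bounded expressions below, and we omit it.

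\section{A cancellation among the vertices}\label{s:cavity}

\begin{proposition}\label{step}
For a regular system, $D_{n+1}(\epsilon,a)-D_n(\epsilon,a)+e/2\prec\delta^4$.
\end{proposition}

We add a spin $\sigma_0$, put $\chi_{12}=\sigma_0^1\sigma_0^2-p(x_{12})$, and use the covariance
\[
n\big(\beta_\epsilon^2R^2/2+aR\big)+y\,\sigma_0^1\sigma_0^2+\tau\cK,\qquad \cK=\beta_\epsilon^2\,\Delta\,(\chi-\Delta/2),\qquad0\le\tau\le1.
\]
Let $\varphi(\tau)$ and $\nu_\tau$ be its pressure and expectation. At $\tau=0$ the new spin is independent of the others given the tree. At $\tau=1$ the covariance is
\[
(n-1)\beta_\epsilon^2R^2/2+naR+(\beta_\epsilon^2R+a)\sigma_0^1\sigma_0^2+\beta_\epsilon^2p^2/2 .
\]
Up to $O(1/n)$ this is the system with $n+1$ spins, plus a field that does not see the spins. Therefore
\begin{equation}\label{incr}
\mathcal F_{n+1}-\mathcal F_n=\psi(y)+\frac{\beta_\epsilon^2}4\int p^2+\varphi(1)-\varphi(0)+O(1/n).
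\end{equation}
Since $\cK$ is bounded, \eqref{deriv} and \eqref{P3} give $\nu_\tau(\Delta^4)\lesssim\nu_0(\Delta^4)\prec\Lambda_3$. The next two lemmas handle the terms of lower degree. We say that a factor $\Delta$, $u$ or $\rho$ \emph{sits} at the node where its pair splits.

\begin{lemma}\label{nodes}
Consider the $\nu_0$-mean of a product of $d$ factors $\Delta$, some factors $\chi$, and a function $|w(x_{12})|\le1$, on a fixed number of replicas. The trees in which the factors $\Delta$ do not all sit at one node contribute, in absolute value, $\prec\Lambda_1^2$ if $d=2$ and $\prec\Lambda_3$ if $d=3$.
\end{lemma}

\begin{proof}
Fix the shape and the ordering of the nodes, and average over $\sigma_0$. This leaves a bounded deterministic weight on the heights. Write each $\Delta$ as $u+\rho$. For $d=3$ every term will be bounded by $\Lambda_1\Lambda_2$ or $\Lambda_1^2\int r$, and both are $\prec\Lambda_3$.

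\emph{Factors $\rho$ at two different nodes.} Bound the third factor, if any, by $r$. Then use the Cauchy-Schwarz inequality with \eqref{P1} and \eqref{P2}.

\emph{Factors $\rho$ at exactly one node.} Another node $o$ then carries only factors $u$. Freeze all heights except its height $x$, which ranges over an interval $[x_-,x_+]$. Suppose that $o$ carries a single $u$, and let $F_1,F_2$ be the other factors, with $F_2=1$ if $d=2$. Their pairs do not split at $o$, so each depends on at most one child subtree of $o$. Condition on everything except the lineage of $o$ above $x_-$ and its descendants. The mean of $F_1F_2$ given this lineage up to $x$ is then either a martingale in $x$, or a product of two martingales $F_1(x)F_2(x)$. Let $c$ be the weight and $U_x=\int_{x_-}^xcu$. In the second case It\^o's formula gives
\[
\int_{x_-}^{x_+}c\,\E[u_xF_1F_2]\,dx=\E\big[U_{x_+}F_1(x_+)F_2(x_+)\big]-\E\int_{x_-}^{x_+} U_x\,d\langle F_1,F_2\rangle_x ,
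\]
and in the first case there is no bracket. By \eqref{P1} with large $k$ and a union bound on a grid, $\sup|U|\le N^\eta\Lambda_1$ outside a negligible event. The integral is thus $\prec\Lambda_1\|F_1\|_2\|F_2\|_2$ in absolute value, and we integrate over the frozen heights. If $o$ carries $u^2$, the only other factor is a centered $\rho$. We then obtain the covariance of $\int cu^2$ with a conditional mean of $\rho$, and use \eqref{P2}.

\emph{No factor $\rho$.} Freeze all heights except those, $x$ and $x'$, of the two highest nodes carrying a factor. These factors can be read on one fixed lineage, or on two lineages that split at a frozen node. The weight is a finite sum of bounded one-variable factors times functions $G(y(x),y(x'))$, where $G$ is the conditional mean of a product of spins $\sigma_0$. The function $G$ is built from products and from the transition operators of $Y$, which preserve bounds on space derivatives. A derivative in a splitting time inserts a generator of $Y$. Hence $G$, $\partial_1G$, $\partial_2G$ and $\partial_1\partial_2G$ are bounded. On any rectangle the weight is therefore a mixture, of bounded total mass, of products $c_1(x)c_2(x')$ with $|c_i|\le1$.

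The domain of $(x,x')$ is a rectangle or a triangle $x<x'$. Up to negligible area, a triangle is a union of $O(\log N)$ generations of dyadic squares $I\times I'$, with disjoint projections within each generation. On each square apply the Cauchy-Schwarz inequality to the two integrals. A factor $u^2$ may be centered, because the remaining $u$ is centered. A factor $u$ at a frozen node is bounded by $r$. The sums of variances in \eqref{P1} and \eqref{P2} then bound each generation.
\end{proof}

Write $\cL^\circ$ for $\cL$ restricted to the pairs that split at the same node as $(1,2)$. Put $\gamma(x)=S(y(x))-2xT(y(x))$. Lemma~\ref{parisi} and the Lipschitz bounds on $S$ and $T$ give
\begin{equation}\label{marg}
|\gamma(x)|\lesssim|v(x)|+\|v\|_1+z .
\end{equation}

\begin{lemma}\label{local}
Conditionally on $x_{12}=x$, the $\nu_0$-means of $\cL^\circ_\chi1$ and $\cL^\circ_1\chi_{12}$ vanish, and the mean of $\cL^\circ_\chi\cL^\circ_\chi\chi_{12}$ is $\gamma(x)$.
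\end{lemma}

\begin{proof}
Only $\sigma_0$ is involved, and $p(x)$ acts as a constant. Take a path $y$ that equals $t$ on $J=[x,x+h]$ and jumps at both ends of $J$. Add a spin-independent field with a similar plateau. The kernels $1_J\sigma_0^1\sigma_0^2$ and $1_J$ move the two plateaus. We have $\nu(1_J)=h$ and $\nu(1_J\sigma_0^1\sigma_0^2)=h\Gamma(t)$, whatever the position of the second plateau. Differentiate these identities by \eqref{deriv}, divide by $h$, and let $h\to0$. Two distinct nodes fall in $J$ with probability $O(h^2)$, so the derivatives converge to the conditional means in the statement, uniformly in $t$. In the limit $m=x$ around $t$, so $\Gamma''=S-2xT$. Finally close the jumps, using continuity in $t$ and in $y\in L^1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{step}]
We have $\nu_0(\Delta\chi)=0$ by independence, and $\nu_1(\Delta\chi)=\nu_1(\Delta^2)+O(1/n)$ by the symmetry between the $n+1$ sites. So
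\[
\varphi'(0)=\tfrac14\beta_\epsilon^2\,\nu_0(\Delta^2),\qquad\varphi'(1)=-\tfrac14\beta_\epsilon^2\,\nu_1(\Delta^2)+O(1/n).
\]
The second order cancels in the trapezoidal rule:
\[
\varphi(1)-\varphi(0)=-\frac{\beta_\epsilon^2}8\nu_0(\cL_\cK\Delta^2)+\frac1{24}\nu_0(\cL_\cK\cL_\cK\cK)+O\big(\nu_0(\Delta^4)+1/n\big).
\]
By Lemma~\ref{nodes} we need only consider three factors $\Delta$ at one node, of height $x$. The terms $u^2\rho$ have mean zero. By Lemma~\ref{local}, the terms $u^3$ add up to a constant times $\int\gamma\,\E u_x^3$. This is controlled by \eqref{marg} and \eqref{P3}.

The terms $u\rho\rho$ and $\rho\rho\rho$ are bounded by $r\|\rho_x\|_2^2$ times their weight. If the node has three or more children, the density of the tree contains a factor $x$. If it has two, expand the product of the one or three factors $\chi$. Each term contains either $p(x)\lesssim y(x)$, or an odd number of spins $\sigma_0$ in each child. In the latter case each child gives an odd Lipschitz function of $Y_{y(x)}$, and $\E Y_{y(x)}^2\lesssim y(x)$. The weight is thus $O(x+y(x))=O(x+K\kappa)$, and \eqref{P3} applies. We conclude that $|\varphi(1)-\varphi(0)|\prec\Lambda_3$.

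Put $\tilde a=a-\epsilon\bar y$, so that $\beta_\epsilon^2(p-\bar q)=v-\tilde a$ and $|\tilde a'|\lesssim\delta^2\omega_\delta$. Expanding the square gives
\[
\psi(y)+\frac{\beta_\epsilon^2}4\int p^2\ge\cP(y)+\frac{\epsilon\beta^2}4\int\bar q^2-\frac12\int a\bar q-\frac1{2\beta_\epsilon^2}\int\tilde av .
\]
By \eqref{incr} and Lemma~\ref{stab}(d), $D_{n+1}-D_n+e\prec K^{19/4}\delta^4$. Since $e=(K^5-1)\delta^4$, Young's inequality finishes the proof.
\end{proof}

\section{Upper bound}\label{s:upper}

We change the regularization while the spins are being added. The term $e/2$ pays for the change. Suppose that $n^{-1/5}\le\delta_n\le\delta_0$ and $|\delta_n^{-5}-\delta_{n-1}^{-5}|\le1$. Take $\epsilon=0$ and $a_n'=\omega_{\delta_n}/(n\delta_n^3)$. Then $\phi=n(a_n-a_{n-1})$ satisfies $|\phi'|\lesssim\delta_n^2\omega_{\delta_n}$, and $\|\phi\|_2+\|a_n\|_2\lesssim\delta_n^2$. By \eqref{deriv}, the second derivative of the pressure between $a_n$ and $a_{n-1}$ is $O(\|\phi\|_2^2)$. With $p,v,\sE$ referring to the system $(n,a_n)$, Lemma~\ref{stab}(d) gives
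\[
D_n(0,a_n)-D_n(0,a_{n-1})=\frac12\int\phi\,(p-\bar q)+O(\delta_n^4)=\frac1{2\beta^2}\int\phi v+O(\delta_n^4)\prec\delta_n^2\,\sE^{1/2}.
\]
Adding Proposition~\ref{step} and using Young's inequality, we get
\begin{equation}\label{switch}
D_{n+1}(0,a_n)-D_n(0,a_{n-1})\prec\delta_n^4 .
\end{equation}

Choose $\delta_n=\min(n,N-n)^{-1/5}$ for $n_0\le n\le N-n_0$, where $n_0=\lceil\delta_0^{-5}\rceil$. At both ends $n\int a_n=O(1)$, so inserting or removing the field costs $O(1)$. The first and last $n_0$ spins also cost $O(1)$. Hence
\[
D_N\prec\sum_n\min(n,N-n)^{-4/5}\lesssim N^{1/5},
\]
which is the upper bound in Theorem~\ref{main}.

\section{Lower bound}\label{s:lower}

Fix $0<\eta_0\le10^{-3}$ and put
\[
L=N^{\eta_0},\qquad\delta_*=N^{-1/5},\qquad s=L^{-2}\delta_*,\qquad\ell=L^2\delta_*,\qquad\delta=L^4\delta_* ,
\]
with $\delta$ rounded so that $\delta^{-5}$ is an integer. We assume $D_N\le1/\delta$ and reach a contradiction for large $N$. This proves the lower bound. The assumption will force $p$ to follow a perturbation of the field of wavelength $\ell$, while the cavity equation forbids it.

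\paragraph{A family of systems.}
Add spins to the system of size $N$ with $\delta_n=(n-N)^{-1/5}$, until $\delta_n=\delta$. Call the final field $a^\circ$, and keep it fixed for $\delta^{-5}$ more steps. By \eqref{switch} and Proposition~\ref{step}, $D_n(0,a^\circ)\prec1/\delta$ throughout this second range of $n$.

Fill $[\bar x/3,2\bar x/3]$ with consecutive windows $I$ of length $\ell$. Let $w_I$ be the copy on $I$ of a fixed smooth nonzero function supported in $(0,1)$, with mean zero and modulus at most $1$. Let $\phi=\sum\xi_Iw_I$, with independent $\xi_I$ uniform on $[-s,s]$. For $0\le\epsilon\le\delta_*^2$, the field $a=a^\circ+\epsilon\beta^2(\bar q+\phi)$ gives a regular system. By \eqref{deriv},
\[
\frac d{d\epsilon}D_n(\epsilon,a)=-\frac{n\beta^2}4\Big(\nu\big((R-\bar q-\phi)^2\big)-\int\phi^2\Big).
\]
Guerra's interpolation gives $\mathcal F_n/n\le\psi(\bar y+\tilde a)+\frac14\beta_\epsilon^2\int\bar q^2$. Also $\psi(\bar y+\tilde a)=\psi(\bar y)-\frac12\int\tilde a\bar q+O(\|\tilde a\|_2^2)$, by \eqref{deriv} and the Lipschitz bounds on $\Gamma$. Hence $-D_n(\epsilon,a)\lesssim n\|\tilde a\|_2^2\lesssim1/\delta$. Since $N\delta_*^2s^2\asymp1/\delta$, it follows that $|D_n(\epsilon,a)|\prec1/\delta$.

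Let $\Av$ be the average over $n$ in the second range, over $\epsilon\in[\delta_*^2/2,\delta_*^2]$, and over $\xi$. Integrating the derivative above in $\epsilon$, and summing Proposition~\ref{step} in $n$, we get
\begin{equation}\label{av}
\Av\big(\nu(\Delta^2)+\|p-\bar q\|_2^2\big)\prec s^2,\qquad\Av K^5\prec1 .
\end{equation}
We now estimate $\mathcal R=\Av\sum_I|\int w_I(p-\bar q)|$ in two ways.

\paragraph{The response is large.}
Write the equation for $\Psi$ in the time $t=a(x)$, so that its coefficient is $a^{-1}(t)$. The derivative of this coefficient in $\xi_I$ is $-\hat w_I$, where $\hat w_I=(\epsilon\beta^2/a')w_I$ and $\epsilon\beta^2/a'\asymp1$ on $I$. Let dots denote variations of the coefficient in the direction $\hat w_I$, and put $U_I=\frac12\int\hat w_I|M|^2da$. Differentiating the equation once and twice gives
\[
\E\dot\Psi(0,0)=\E U_I,\qquad \E\ddot\Psi(0,0)=\E\int\big(x|\nabla\dot\Psi|^2+2\hat w_IM\cdot\nabla\dot\Psi\big)da .
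\]
The martingale $\E_xU_I$ has integrand $\nabla\dot\Psi$, so $\E\int|\nabla\dot\Psi|^2da\le\Var U_I\lesssim n\epsilon X_I$, where $X_I=n\epsilon\ell\int_I\E u_x^2$. By the chain rule,
\[
\frac\partial{\partial\xi_I}\int w_Ip=\int w_I\hat w_I\,dp-\frac{2\,\E\ddot\Psi(0,0)}{n\epsilon\beta^2}\ge c\ell-C\Big(\frac1\ell\int_I|p-\bar q|+X_I+\sqrt{\ell X_I}\Big).
\]
Here we used $dp\ge0$ and $\bar q'\asymp1$, and integrated $\int w_I^2\,d(p-\bar q)$ by parts. By \eqref{av}, the last bracket, summed over $I$, has average $\prec1/L$. For any smooth $F$ we have $\Av(\xi_IF)=\frac12\Av\big((s^2-\xi_I^2)\,\partial F/\partial\xi_I\big)$. Taking $F=\int w_I(p-\bar q)$ and summing over $I$ gives
\begin{equation}\label{large}
\mathcal R\gtrsim s .
\end{equation}

\paragraph{The cavity equation.}
Let $G=L^{c_0}$ with $c_0$ a small absolute constant. Write $X\preceq Y$ for $X\le G^CY$, with $C$ absolute and independent of $c_0$. Discard the parameters for which $K^5>G$ or $\nu(\Delta^2)+\|p-\bar q\|_2^2>Gs^2$. By \eqref{av} and the Cauchy-Schwarz inequality, they contribute $\prec s/\sqrt G$ to $\mathcal R$. For the others, $\|v\|_2\preceq s$ and $\Lambda_1^2+\Lambda_3/\kappa\preceq\delta_*^3$.

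Put $g(t)=\Gamma(t)-t/\beta^2$. We claim that on $[\bar x/4,3\bar x/4]$
\begin{equation}\label{caveq}
g(y(x))=g_1(x)+g_2(x)+O\big((r+|v|+\|v\|_1)\,\E u_x^2\big),
\end{equation}
where $g_1$ has total variation $\preceq s^2$ and $\|g_2\|_1\preceq\delta_*^3$.

Let $|w|\le1$ be supported in this interval, and let $F=w(x_{12})(\chi_{12}-\Delta_{12})$. Site symmetry gives $\nu_1(F)=O(1/n)$, whereas $\nu_0(F)=\int w\,(\Gamma(y)-p)$. Expand $\nu_\tau(F)$ to third order. Terms with one factor $\Delta$ vanish. The remainder, the terms of degree at least four, and the terms covered by Lemma~\ref{nodes} go into $g_2$. So do the cubic terms at one node that contain $\rho$, since $\int r\|\rho_x\|_2^2\prec\Lambda_3/\kappa$. There remain $\Delta\Delta$ and $u^3$ at a single node $o$.

Suppose that $o$ is the node of $(1,2)$. The mean of $\Delta\Delta$ is $\E u_x^2+O(\|\rho_x\|_2^2)$, and the second part goes into $g_2$ by \eqref{P1}. By Lemma~\ref{local}, the coefficient of $\E u_x^2$ is $\beta_\epsilon^4\gamma(x)/2$. Together with \eqref{marg} and $\E|u_x|^3\le r\,\E u_x^2$, this gives the last term of \eqref{caveq}.

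Suppose that $o$ is another node. Then $\E u^3$ does not depend on $x_{12}$. The mean of a product of two overlaps sitting at $o$ is $n^{-2}\E\Tr(G_1G_2)$. Here $G_i=\E_{x_o}[M_{h_i}M_{h_i}^T]$, and $h_i\ge x_o$ is a height at which a leaf of the first pair splits from a leaf of the second. This is monotone in $h_1$ and $h_2$. So the mean of $\Delta\Delta$ is monotone in $x_{12}$, and it is bounded by $\nu(\Delta^2\mid x_o)$. The weights have bounded variation in $x_{12}$, as in Lemma~\ref{nodes}. These terms therefore have total variation $\lesssim\nu(\Delta^2)$, and they go into $g_1$.

Finally $p-y/\beta^2=\epsilon(p-\bar q-\phi)-a^\circ/\beta^2$. The first term goes into $g_2$ and the second into $g_1$. This proves \eqref{caveq}.

\paragraph{The response is small.}
Let $2I$ and $3I$ be the concentric dilations of $I$. By Markov's inequality and Proposition~\ref{fluct}, all but a fraction $O(1/G)$ of the windows satisfy
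\[
\int_{3I}\big(v^2+\E u_x^2\big)+\int_{3I}|dg_1|\preceq\ell s^2,\qquad\int_{3I}|g_2|\preceq\ell\delta_*^3,\qquad\sup_{3I}r\preceq\delta .
\]
The other windows contribute $\prec s/\sqrt G$ to $\mathcal R$. Take a window that satisfies these bounds. Since $v'\ge-C$ and $\ell s^2\le\delta_*^3$, we have $|v|\preceq\delta_*$ on $2I$. By \eqref{marg}, $|g''|\preceq\delta_*$ on $y(2I)\supset\bar y(I)$. By \eqref{caveq}, $\int_{2I}|g(y(x))-g_I|\preceq\ell\delta_*^3$ for some constant $g_I$. Cut $2I$ into pieces of length about $\delta_*$, and pick in each a point where the integrand is at most its mean. Linear interpolation of $g$ between the images of these points gives
\[
\int_{\bar y(I)}|g(t)-g_I|\,dt\preceq\ell\delta_*^3 .
\]

Let $\Omega(t)=\int_0^{\bar m(t)}w_I$. It is supported in $\bar y(I)$, and $|\Omega'''|\lesssim\ell^{-2}$. Hence $|\int_{\bar y(I)}\Omega'g''dt|\preceq\delta_*^3/\ell$. On $\bar y(I)$ we have $|m-\bar m|\preceq\delta_*$ and
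\[
g''=\big[(S-\bar S)-2\bar m(T-\bar T)\big]-2T\,(m-\bar m).
\]
The bracket has derivative $O(|m-\bar m|+\|v\|_1)$, the function $\Omega'$ has mean zero, and $T\gtrsim1$ is Lipschitz. So $|\int_{\bar y(I)}\Omega'(m-\bar m)dt|\preceq\delta_*^3/\ell+\ell^2\delta_*$. This integral equals $-\int(\Omega(y)-\Omega(\bar y))$, and $\Omega'(\bar y)=w_I\,\bar m'(\bar y)$. Taylor's formula gives
\[
\Big|\int w_Iv\Big|\preceq\frac{\delta_*^3}\ell+\ell^2\delta_*+s^2\preceq L^{-2}\ell s .
\]
The same bound holds for $p-\bar q$, because $|\tilde a|\lesssim\delta_*^2$ on $I$. Summing over the windows, $\mathcal R\prec s\,(G^{-1/2}+G^CL^{-2})$. For small $c_0$ this contradicts \eqref{large}, and Theorem~\ref{main} is proved.

\section{Conclusions}

In zero field and at fixed $0<T<T_c$, the exponent that Parisi, Sarra and Talamanca \cite{PST} derived from longitudinal fluctuations is the exponent of the full model. The transverse terms are present in the expansion, but each of them is bounded at the same order $\delta^4$.

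This closes the interval $[2/3,11/12]$ left by \cite{AL}. It also excludes $2/3$ \cite{Billoire,ABMM} and $3/4$ \cite{FPR} as asymptotic exponents of the free energy. We have not identified the factor $N^{o(1)}$, which may matter at the sizes that can be simulated. The proof does not cover $T=0$ or a nonzero field.

\appendix

\section{Derivation of the properties of the Parisi solution}\label{a:parisi}

We prove Lemma~\ref{parisi} and drop the bars on $m,\Gamma,S,T$. On $[0,\bar t)$ we have $\Gamma''=0$, so $m=S/2T$. This gives $m(0)=0$ and, by iterating the formula for time derivatives, smoothness. It\^o's formula gives
\[
2Tm'=\mathcal J:=\E\big[\Phi''''^2-12m\Phi''\Phi'''^2+6m^2\Phi''^4\big].
\]
We need $\mathcal J>0$ on $[0,\bar t]$, with $m(\bar t)$ read as $m(\bar t-)$. This is the inequality by which Lopatto excludes gaps \cite{Lop1} and proves positivity of the density in a field \cite{Lop2}. We go through his zero-field argument to cover the points of the support.

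Let $\xi$ be the space variable and put $\zeta=-\Phi'''/2\Phi''$, $b=m\Phi''$ and $j=\zeta'-b$. These functions and their derivatives are bounded \cite[Lemma 3.1]{Lop2}. By Girsanov's formula $Y_t$ has density $e^{m\Phi-V}$, where $e^{-V}$ is a Gaussian density times a Brownian bridge average of $\exp(-\int_0^t\Phi\,dm)$. Pr\'ekopa's theorem gives $V''\ge1/t$. We claim that for $\xi\ge0$
\begin{equation}\label{signs}
j\ge0,\qquad W:=\zeta j-j'\ge0,\qquad V'''\le0 .
\end{equation}
By approximation it suffices to treat step functions $m$. Where $m$ is constant, the operator $\mathcal G=\partial_t+\frac12\partial_\xi^2+(m\Phi'-2\zeta)\partial_\xi$ gives
\[
\mathcal Gj=(b+2j)j,\qquad\mathcal GW=(b+5j)W-3\zeta j^2 .
\]
At the final time $m=1$ and $j=W=0$. Going backward, a decrease of $m$ by $d$ adds $d\Phi''$ to $j$ and $3d\zeta\Phi''$ to $W$. The maximum principle gives $j\ge0$, hence $\zeta\ge0$ for $\xi\ge0$, and then $W\ge0$ there, because $W$ is odd. Going forward, the odd function $V'''$ solves $\partial_tV'''=\frac12V^{(5)}-V'V''''-3V''V'''$. A jump of $m$ adds a positive multiple of $\Phi'''\le0$ to it. This proves \eqref{signs}.

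Fix $t>0$, and let $\langle\cdot\rangle$ be the average on $\xi\ge0$ with density $\pi\propto\Phi''^2e^{m\Phi-V}$. Put
\[
P=\zeta-m\Phi'+V',\qquad\phi=2\zeta^2-b,\qquad Q=\zeta^2+\zeta P-j .
\]
Then $P'\ge1/t$. The functions $\phi$ and $Q$ are nondecreasing by \eqref{signs}, and $\phi$ is not constant. For odd $F$, the function $\mathcal SF=F'-(3\zeta+P)F=(F\pi)'/\pi$ has mean zero. Also $\mathcal S\zeta=-\phi-Q$, and $\Gamma''$ is a positive multiple of $\langle\phi\rangle$.

For $t\le\bar t$ we thus have $\langle\phi\rangle=\langle Q\rangle=0$. So $\tau(\xi)=\pi(\xi)^{-1}\int_\xi^\infty\phi\pi$ satisfies $0<\tau\le\zeta$ for $\xi>0$. The quantity $\mathcal J$ is a positive multiple of the mean of
\[
2(\phi-j)^2-24b\zeta^2+3b^2=\tfrac12\mathcal S\big(\phi'+\phi(P-3\zeta)\big)+\tfrac12\phi\,\big(P^2-V''-\zeta^2-b+4j\big)+2\zeta W .
\]
Using $\langle\phi F\rangle=\langle\tau F'\rangle$ and $(\zeta^2+b)'=2\zeta j$, this mean equals
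\[
\big\langle\tau\,(PP'-\tfrac12V'''+\zeta j)+2(\zeta-\tau)W\big\rangle>0 .
\]
At $t=0$, $\mathcal J$ is a positive multiple of $j(0)^2$. If $j(0)=0$, then \eqref{signs} forces $j\equiv0$. Then $\Phi''$ is a positive constant, which contradicts $|\Phi'|\le1$.

For $t\ge\bar t$ and $m=1$ we have $j=0$, so $\langle\phi\rangle=-\langle Q\rangle<0$. This excludes $\bar x=1$, and gives $\Gamma''\le-c$ on $(\bar t,t_*]$. As $\Gamma$ is $C^1$, the lemma follows. \qed

\section{Derivation of the stability estimates}\label{a:stab}

We prove Lemma~\ref{stab}. Put $w=m-\bar m$ and $W(t)=\int_t^{t_*}w$. By \cite{AC2}, $\Phi(0,0)$ is the supremum over adapted controls $\varsigma$ of
\[
\E\Big[\log2\cosh\Big(B_{t_*}+\int_0^{t_*}m\varsigma\,dt\Big)-\frac12\int_0^{t_*}m\varsigma^2dt\Big].
\]
Use $\varsigma=\bar\Phi'(t,\bar Y_t)$, which is optimal for $\bar m$. Let $X=\int_0^{t_*}w\varsigma\,dt=\int_0^{t_*}W\bar\Phi''dB$, a bounded variable. Taylor's formula gives
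\[
e\ge\frac12\int_0^{t_*}w\,(\bar\Gamma-t/\beta^2)\,dt+c\,\E\big[X^2\cosh^{-2}\bar Y_{t_*}\big].
\]
We have $\|X\|_4^2\lesssim\int_0^{t_*}W^2\lesssim\E X^2$, and $\E X^2\lesssim\|X\|_4\,\E[X^2\cosh^{-2}\bar Y_{t_*}]^{1/2}$ by H\"older's inequality. With Lemma~\ref{parisi},
\begin{equation}\label{coerc}
e\gtrsim\int_0^{t_*}W^2dt+\int(y-\bar t)_+^3 .
\end{equation}
An interval of length $s$ on which $w\ge h$, or $w\le-h$, contributes at least $h^2s^3/12$ to the first integral.

If $v(x)\le-s$, then $w\gtrsim s+z$ on $[\bar y(x)-s,\bar y(x)-s/2]$. If $v(x)\ge s$ and $x\le\bar x$, then $-w\gtrsim s$ on $[\bar y(x)+s/2,\bar y(x)+s)$. If $v(x)\ge s$ and $x>\bar x$, the last term of \eqref{coerc} is at least $(1-x)s^3$. Since $v$ is bounded, (a) follows.

If $|y(I)|\ge C|I|$, then $w$ has one sign and $|w|\gtrsim|y(I)|$ on the first or the last quarter of $y(I)$. This gives (b).

Points of $[0,\bar x]$ with $|v|\ge s$ that are $Cs$ apart give disjoint intervals. Hence
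\begin{equation}\label{weak}
|\{x\le\bar x:|v|\ge s\}|\lesssim\sE/s^4 ,
\end{equation}
and (c) follows by summing over dyadic $s\ge\sE^{1/4}$.

For (d), let $V(x)=\int_x^1v$. We must bound $\int\omega_\delta|V|$. From $-W(t)=\int[(y-t)_+-(\bar y-t)_+]$ we get, for $x\le\bar x$,
\[
|V(x)+W(\bar y(x))|\le\int_0^{\bar x}\big(|v(x')|-c|x-x'|\big)_+dx'+\int_{\bar x}^1\big(|v(x')|-c(\bar x-x)\big)_+dx' .
\]
Take norms in $L^2(0,\bar x)$. In the first integral, each dyadic level $|v|\asymp s$ contributes $O(s^2(\sE/s^4)^{1/2})$ by \eqref{weak}, and the set $|v|\le\sE^{1/4}$ contributes $O(\sE^{1/2})$. The second integral has norm $\lesssim\int_{\bar x}^1\theta^{3/2}\prec\sE^{1/2}$. Thus $\int_0^{\bar x}V^2\prec\sE$.

On $[\kappa,\bar x]$ we conclude because $\int_\kappa^{\bar x}\omega_\delta^2\prec1$. On $[0,\kappa]$, the bound $|V'|\lesssim\sE^{1/5}$ gives $|V|\prec\sE^{2/5}$, and $\int_0^\kappa\omega_\delta\prec\kappa^{1/2}\le\sE^{1/10}$. On the plateau, (a) gives $|V|\lesssim\sE^{1/3}\hat z^{2/3}$, and $\int_{\bar x}^1\omega_\delta\hat z^{2/3}\prec\delta^{2/3}\le\sE^{1/6}$. \qed

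\section{Derivation of the fluctuation estimates}\label{a:fluct}

We prove Proposition~\ref{fluct}. Fix an even $k$. The letter $L$ now denotes powers of $\log N$, which may depend on $k$. Put $A_x=\nabla^2\Psi(x,Z_x)$, $C_x=\Cov_x(\sigma)$ and
\[
\rho^{(1)}_x=M_x\cdot(\sigma-M_x)/n,\qquad\rho^{(2)}_x=(\sigma^1-M_x)\cdot(\sigma^2-M_x)/n .
\]
Then $\rho_x$ is the sum of $\rho^{(2)}_x$ and two copies of $\rho^{(1)}_x$.

\subsection{Basic inequalities}

By It\^o's formula, $dM=A\,dB$ and $A$ has drift $-xA^2da$. For a function $F(\sigma)$, the gradient $\nabla\E_xF$ has drift $-x\,d\langle\E_xF,M_x\rangle$ and final value $\Cov_1(F,\sigma)$. Therefore
\[
\nabla\E_xF=x\Cov_x(F,\sigma)+\int_x^1\E_x\Cov_{x'}(F,\sigma)\,dx' .
\]
In particular $xC_x\le A_x\le C_x\le n$. Since $((Y+d)^{k-1}-d^{k-1})Y\ge2^{2-k}Y^k$, for a fixed vector $w$ and constant $c$ we also get
\begin{equation}\label{mono}
w\cdot\nabla\E_x(w\cdot\sigma-c)^{k-1}\gtrsim x\,\E_x\big(w\cdot(\sigma-M_x)\big)^k .
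\end{equation}

\begin{lemma}\label{basic}
Let $0<s<t\le1$, and let $w$ be a unit vector known at height $s$. Then:
\begin{itemize}
\item[(i)] $\E_sA_t\le s^{-1}(a(t)-a(s))^{-1}$;
\item[(ii)] $\E_s(w\cdot(\sigma-M_t))^k\lesssim s^{-k}(a(t)-a(s))^{-k/2}$;
\item[(iii)] $ns^2\int_s^t\E(\rho_x^{(2)})^kda\lesssim\|(\sigma^1-M_s)\cdot(\sigma^2-M_s)/n\|_k^{k-1}$, for replicas that split at $t$;
\item[(iv)] $\|\int_s^t(M_x-M_s)^TA_x(M_x-M_s)\,da\|_k\le Ls^{-1}\||M_t-M_s|^2\|_k$;
\item[(v)] for $Y=\int c(x)u_x^d$, with $c$ bounded and $d\in\{1,2\}$, and every fixed integer $l\ge1$,
\[
\|Y-\E Y\|_{2l}^2\lesssim n^{-2}\Big\|\int c^2u_x^{2d-2}M_x^TA_xM_x\Big\|_l .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $F=\E_sw^TA_xw$ satisfies $dF/da\le-sF^2$.

(ii) Call the left side $F(t)$. For $s\le t'<t$, integrate by parts the product of $(w\cdot(\sigma-M_{t'}))^{k-1}$ and $w\cdot(B_{a(t)}-B_{a(t')})$. Use \eqref{mono}, and $F(x)\ge2^{-k}F(t)$ for $x\le t$. H\"older's inequality gives
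\[
s\,(a(t)-a(t'))\,F(t)\lesssim(a(t)-a(t'))^{1/2}F(t')^{1-1/k}.
\]
Iterate, halving $a(t')-a(s)$ at each step. The iteration converges because $F$ is bounded.

(iii) Let $\mathsf T_x=\E_x(\sigma-M_s)^{\otimes(k-1)}$ and $\mathsf S_x=\E_x(\sigma-M_x)^{\otimes k}$. The tensor $\mathsf S_x$ is an average of tensors $w^{\otimes k}$. So \eqref{mono} gives $\langle\nabla\mathsf T_x,\mathsf S_x\rangle\gtrsim x|\mathsf S_x|^2$, and hence $|\nabla\mathsf T_x|^2\gtrsim x^2|\mathsf S_x|^2=x^2n^k\E_x(\rho_x^{(2)})^k$. Now use $\int_s^t\E|\nabla\mathsf T_x|^2da\le\E|\mathsf T_t|^2$.

(iv) Fix $s'\in[s,t]$. For $x>s'$, split $M_x-M_s$ into $O(\log N)$ pieces. The first is $M_{s'}-M_s$. The next are the increments between the times $a(x)-2\ell$ and $a(x)-\ell$, truncated at $a(s')$, for $\ell=2^i/n$. The last is the increment over the final time $1/n$. By (i) and $A\le n$, the first piece contributes at most $Ls^{-1}|M_{s'}-M_s|^2$ to the $\E_{s'}$-mean of the integral over $[s',t]$. Each other piece contributes at most $s^{-1}\E_{s'}|M_t-M_{s'}|^2$, by Fubini's theorem. This mean is thus at most $Ls^{-1}\E_{s'}|M_t-M_s|^2$. Garsia's lemma \cite{DM} concludes: if $V$ is adapted, continuous and increasing from $0$, and $\E_{s'}(V_t-V_{s'})\le\E_{s'}X$ for all $s'$, then $\|V_t\|_k\le k\|X\|_k$.

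(v) We adapt the argument of \cite{AL}. By Girsanov's formula, $(g,Z)$ has density $\exp(\Psi(1,Z_1)-\int\Psi(x,Z_x))$ with respect to a Gaussian law. For gauge invariant observables, $e^{\Psi(1,Z_1)}$ may be replaced by $2^n$ times its term $\sigma=(1,\dots,1)$. Each $\Psi(x,\cdot)$ is jointly convex in $(g,Z)$. The new law is therefore log-concave, and the Hessian of its potential exceeds $\int\mathcal H_x$, where $\mathcal H_x$ is the joint Hessian of $\Psi(x,Z_x)$. In any direction $h$,
\[
|\partial_hu_x|^2\le4n^{-2}\,\mathcal H_x(h,h)\,M_x^TA_xM_x .
\]
The Brascamp-Lieb inequality \cite{BL} and the Cauchy-Schwarz inequality give
\[
\Var F(Y)\lesssim n^{-2}\,\E\Big[F'(Y)^2\int c^2u_x^{2d-2}M_x^TA_xM_x\Big].
\]
To justify this, replace the integrals by Riemann sums and pass to the limit. Taking $F=(Y-\E Y)^l$ gives (v) by induction on $l$.
\end{proof}

\subsection{A closed inequality on cells}

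Let $\lambda=K^{-1/3}$. Partition $[0,\bar x]$ and $[\bar x,1]$ into cells $I_i=[x_{i-1},x_i]$, with $x_0=0$, whose lengths $\mu_i$ are comparable to
\[
\min\big(x+\delta^{9/10},\ \delta(x+\kappa)^{-1/6}\big)\quad(x<\bar x),\qquad(\delta+\lambda z)\hat z\quad(x\ge\bar x).
\]
The plateau has $O(\lambda^{-1}\log N)$ cells. The quantities $x_i$, $\mu_i$, $\omega_\delta$, $\theta$ and $\Theta:=K\kappa\hat z^{-1/3}\ge\theta$ change by bounded factors between neighboring cells. Put
\[
j_i=p(x_i)-p(x_{i-1}),\qquad a_i=\mu_i\inf_{I_{i-1}\cup I_i}a',\qquad d_i=\frac{\delta^3}{x_i\mu_i^2\,\omega_\delta(x_i)}\gtrsim\frac1{nx_i\mu_ia_i}.
\]
Let $\|\cdot\|_{k,i}$ be the $L^k$ norm with $x$ also averaged over $I_i$, and define
\[
r_i=\|u\|_{k,i}+\|\rho^{(1)}\|_{k,i}+\|\rho^{(2)}\|_{k,i},\qquad h_i=\sum_{|l-i|\le2}(j_l+r_l).
\]
We set $h_0=0$, and $h_i=1$ for the last cell. For $s<t$,
\begin{equation}\label{sand}
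|M_t-M_s|^2/n=p(t)-p(s)+u_t-u_s-2\,\E_t\rho^{(1)}_s .
\end{equation}
Move $s$ and $t$ outward to points of the neighboring cells where the norms are controlled by the cell averages. By Jensen's inequality, for $s\in I_l$ and $s\le t\le x_i$,
\begin{equation}\label{inc}
\big\||M_t-M_s|^2/n\big\|_k\lesssim p(x_i)-p(x_l)+h_i+h_l .
\end{equation}
The same holds for $s=0$ and $l=0$. For $s=x_{i-2}$ the bound is $O(h_i)$. For $i\ge3$ define
\[
b_i=\frac1{nx_i}\Big(\frac{h_i}{a_i}+\max_{0\le l\le i-2}\frac{p(x_i)-p(x_l)+h_l}{a(x_{i-1})-a(x_l)}\Big).
\]

Let $s=x_{i-2}$ and $s_*=\min(s,\bar x)/2$. Write $M_s$ as $M_{s_*}$ plus $O(\log N)$ increments, cut where the distance from $x_{i-1}$, measured by $a$, doubles. The form of $a'$ gives $a(x_{i-1})\le L\,(a(x_{i-1})-a(s_*))$. Apply Lemma~\ref{basic}(ii) and \eqref{inc} to each piece. For $x\in I_i$ we get
\begin{equation}\label{far}
\|M_s\cdot(\sigma-M_x)\|_{2k}^2\le Ln^2b_i/x_i .
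\end{equation}
This implies $\|M_s^TA_xM_s\|_k\le Ln^2b_i$. Indeed, for $x\ge\bar x/2$ we use $A\le C$. For smaller $x$ we use $A_x\le2xC_x+\E_xA_{2x}$, together with (i), the bound $a(x)\le L(a(2x)-a(x))$, and \eqref{inc} with $l=0$. Part (iv) controls $M_x-M_s$. Using also $xC\le A$ and $\int_{I_i}\E\Tr A^2da=nj_i$, we obtain
\begin{equation}\label{cell}
\Big\|\int_{I_i}M_x^TA_xM_x\Big\|_k\le Ln^2\mu_ib_i,\qquad\int_{I_i}\|\rho_x\|_2^2\le L\mu_ib_i/x_i .
\end{equation}

Part (iii) gives $\|\rho^{(2)}\|_{k,i}^k\lesssim d_ih_i^{k-1}$. Since $\E_x((M_x-M_s)\cdot(\sigma-M_x))^k\le|M_x-M_s|^k|\mathsf S_x|$, \eqref{far} gives
\[
\|\rho^{(1)}\|_{k,i}\lesssim L(b_i/\mu_i)^{1/2}+\big(h_i\|\rho^{(2)}\|_{k,i}\big)^{1/2}.
\]
Let $\bar u_l$ be the average of $u$ over $I_l$. By (v) and \eqref{cell}, $\|\bar u_l\|_k\le L(b_l/\mu_l)^{1/2}$. The left side of \eqref{sand} is nonnegative. So for $x\in I_i$,
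\[
\bar u_{i-1}+\frac2{\mu_{i-1}}\int_{I_{i-1}}\E_x\rho^{(1)}_{x'}dx'-j_{i-1}-j_i\ \le\ u_x\ \le\ \E_x\bar u_{i+1}+j_i+j_{i+1}.
\]
For $i\le3$ we have instead $r_i\lesssim p(x_4)+r_4$. This holds because $u$, $\rho^{(1)}$ and $\rho^{(2)}$ are combinations of conditional means of $R$, and $\nu(R^k\mid x)=n^{-k}\E|\E_x\sigma^{\otimes k}|^2$ increases with $x$.

Let a star denote the maximum over the cells within distance $10$ on which the quantity is defined. By Young's inequality, every cell except the last satisfies
\begin{equation}\label{closed}
r_i\le L\big(j+d+\sqrt{b/\mu}\,\big)_i^*+r_i^*/\log N .
\end{equation}
On the last cell $r_i\lesssim1\lesssim\theta_i$.

\subsection{Solution of the inequality}

\paragraph{A uniform bound.}
Let $X=\max r_i/\Theta_i$. Note that $\Theta$ increases, and that $j_i\lesssim\Theta_i$ by Lemma~\ref{stab}(a).

Below $\bar x$ we have $d_i\asymp\mu_i\lesssim\kappa$, except on $O(\log(1/\delta))$ initial cells, where $d_i\lesssim\kappa$. There $\mu_i\omega_\delta(x_i)$ is nonincreasing up to a constant factor. Hence
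\begin{equation}\label{bulk}
b_i/\mu_i\lesssim d_iJ_i,\qquad J_i:=\max_{1\le l\le i}\frac{h_l+\dots+h_i}{i-l+1}\qquad(x_i\le\bar x).
\end{equation}

On the plateau, $p(x_i)-p(x_l)\lesssim(\bar x-x_l)_++\Theta_i$ and $a(x_{i-1})-a(x_l)\gtrsim\hat\epsilon(\bar x-x_l)_++a_i$. Hence
\begin{equation}\label{top}
\frac{b_i}{\mu_i}\lesssim\min\Big(\frac1{n\hat\epsilon\mu_i},d_i\Big)+(1+X)d_i\Theta_i\lesssim(1+X)\lambda\theta_i^2 .
\end{equation}
To check the last step, use $1/(n\hat\epsilon)\le\delta^3$, $(z+\kappa)^{4/3}\lesssim z+\delta$, and
\[
d\lesssim\frac{\delta^{7/3}(z+\delta^{2/3})}{\lambda^2(z+\delta)^2\hat z^{1/3}},\qquad\theta^2\ge\frac{K^2\delta^{8/3}}{(z+\kappa)^{4/3}\hat z^{2/3}} .
\]
These give $d\Theta\lesssim\lambda\theta^2$, and so $d\lesssim\lambda\theta$. Bound the minimum by its first entry on the left half of the plateau, and by the geometric mean of its entries on the right half.

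Now \eqref{closed} gives $X\le L\sqrt{1+X}+CX/\log N$. Thus $X\prec1$.

\paragraph{Below $\bar x$.}
We have $\sum\mu_i^5+\sum d_i^5\prec\delta^4$, and $\sum j_i^5\prec\sE$ by Lemma~\ref{stab}(b). Also $\sum_{x_i\le x}(j_i+d_i)\prec K(x+\kappa)$. The maximal operator in \eqref{bulk} is bounded on $\ell^5$, and its norm on $\ell^1$ is $O(\log N)$. Take these two norms in \eqref{closed} and absorb $r$. The finitely many cells beyond the range of summation are covered by $X\prec1$. We get
\begin{equation}\label{sums}
\sum J_i^5\prec\sE,\qquad\sum_{x_i\le x}J_i\prec K(x+\kappa),\qquad\text{so}\quad\sum_{x_i\le x}J_i^l\prec K^l\delta^{l-1}(x+\kappa)^{(5-l)/4}
\end{equation}
for $1\le l\le5$, by H\"older's inequality.

For $i\le2$ define $b_i=\mu_ir_i^2$. Then all cells below $\bar x$ satisfy $r_i\le J_i$ and
\[
\mu_ib_i\prec K\delta^3(x_i+\kappa)^{-1/2}J_i .
\]
For $x_i\ge\kappa$ we also have $\mu_ib_i\lesssim J_i/(n\hat\epsilon x_i)$, because $a'\gtrsim\hat\epsilon$. Sum over dyadic ranges of $x_i\gtrsim\delta^{9/10}$, using \eqref{sums}. Together with H\"older's inequality for the last sum, this gives
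\begin{equation}\label{final}
\sum\mu_ib_i\prec\Lambda_1^2,\quad\sum\mu_ib_ir_i^2\prec\Lambda_2^2,\quad\sum\frac{x_i+K\kappa}{x_i}\mu_ib_ir_i\prec K^4\delta^4,\quad\sum\mu_ir_i^4\prec K^{14/3}\delta^4 .
\end{equation}

\paragraph{The plateau.}
It splits into $O(\log N)$ intervals on which $\theta$ varies by a bounded factor. On each of them $\sum j_i\lesssim\theta$, by Lemma~\ref{stab}(a). So $\sum(j_i/\theta_i)^3\prec1$. By \eqref{closed} and \eqref{top},
\[
\sum(r_i/\theta_i)^3\prec1+\lambda^{-1}\lambda^{3/2}\prec1 .
\]
We have $\min(\theta,1)\lesssim z+K\kappa$ and $\mu(z+K\kappa)\theta^3\lesssim\lambda\sE$. Therefore
\begin{equation}\label{topcubic}
\sum\mu_i\big(r_i+\sup_{I_i}(|v|+z)\big)r_i^3\prec\lambda\sE=K^{14/3}\delta^4 .
\end{equation}
By \eqref{top}, $\mu_ib_i\prec\mu_i/(n\hat\epsilon)+K\delta^{47/15}(z+\delta^{2/3})\hat z^{4/3}$. The second term is $O(K\delta^{31/10})$, and its product with $\theta_i^2$ is $O(K^{13/3}\delta^5)$. There are $\prec K^{1/3}$ cells, and $\sum\mu_ir_i^2\prec K^{7/3}\delta^2$ by \eqref{topcubic}. So the first two bounds of \eqref{final} hold on the plateau too. The third follows from them by the Cauchy-Schwarz inequality, and the fourth from \eqref{topcubic}.

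\paragraph{End of the proof.}
Given $\eta$, take $k\ge100/\eta$. On $I_i$ put $r=\min(N^\eta r_i,C)$, where $C$ bounds $|u|+|\rho|$. Markov's inequality gives the bound on the exceptional event.

The estimates \eqref{P1} and \eqref{P2} follow from Lemma~\ref{basic}(v), \eqref{cell}, \eqref{final} and $\sum\mu_i/x_i\lesssim\log N$. On the first two cells we use the triangle inequality instead, which is what $b_i=\mu_ir_i^2$ records.

The second integral in \eqref{P3} is bounded by \eqref{cell} and the third sum in \eqref{final}. For the first, use \eqref{topcubic} and $\int r^4\prec K^{14/3}\delta^4$. By Lemma~\ref{stab}, $\|v\|_1$ and the $L^4(0,\bar x)$ norm of $v$ are $\prec K^{5/4}\delta$. H\"older's inequality then gives $K^{5/4+7/2}\delta^4=\Lambda_3$. \qed

\end{document}
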